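# The M-Step of Distributed Multitask Reinforcement Learning: Exact Approximation Thresholds under Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed multitask reinforcement learning (MTRL) fits the policies of many tasks to one shared $k$-dimensional subspace. Tutunov, Kim and Bou-Ammar state a fast convergence guarantee for the shared parameters when the task-specific ones are frozen. We determine how well any protocol can solve the whole M-step, in which both are optimised. Suppose the task losses are smooth and strongly convex with condition number $\kappa>1$, and are split among $n\ge2$ nodes with unlimited local computation. Polynomial communication then approximates the optimal excess loss within the factor $\kappa-(\kappa-1)/n$, up to a small additive error. For fixed $n$ and $\kappa$, every smaller constant factor requires $2^{\Omega(k)}$ bits. This bound is unconditional, and uses non-quadratic losses in dimension $O(k)$. We also find the exact threshold for every fixed pattern of task replication, and for the attainable fraction of the optimal improvement.

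## 1 Introduction

Multitask learners reuse experience by restricting related policies to a common subspace. When the tasks live on different processors, the network has to agree on that subspace. Tutunov, Kim and Bou-Ammar [1] approach this through variational expectation-maximisation. Their M-step first updates a shared matrix with $k$ columns by a distributed Newton method, and then updates the coefficients of each task. Their convergence theorem concerns the first update, which is convex. The quality of the resulting subspace is left open.

Two lines of work bear on this question. The first studies communication. Lower bounds are known for convex consensus problems [2–5], but they are polynomial in the dimension. Shared subspaces have been learned distributedly by nuclear-norm and greedy methods [6] and by gossip on the Grassmannian [7]. These methods give no approximation ratio at a prescribed rank. At condition number one, the problem is principal component analysis, for which near-optimal protocols exist [8].

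The second line studies rank constraints on a single machine. Weighted low-rank approximation is NP-hard [9], and greedy methods recover a fraction of the optimal improvement that depends on the condition number $\kappa$ [10]. Raising the rank by a factor of order $\kappa$ matches the best rank-$k$ loss [11, 12], and [11] shows that thresholding methods need such a factor. None of these results limits a network whose nodes may compute anything about their own tasks.

We give an exact answer for such networks, with smooth and strongly convex task losses. It depends on $\kappa$ and on one number $\nu$ describing the assignment of tasks to nodes. If each task is stored at one of $n$ nodes, then $\nu=1/n$. The best ratio for the excess loss and the best fraction of the optimal improvement are

$$\rho^\star=\nu+(1-\nu)\kappa \qquad\text{and}\qquad g^\star=\nu+\frac{1-\nu}{\kappa}. \tag{1}$$

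Each is attained, up to a small additive error, with polynomial communication and unrestricted local computation. For fixed $\kappa>1$ and a fixed assignment with $\nu<1$, improving either by a constant costs $2^{\Omega(k)}$ bits on suitable non-quadratic losses. To our knowledge, neither an exact threshold nor a superpolynomial communication bound was known for this problem.

## 2 Background

**The M-step** of [1] writes the policy parameters of task $t\in\{1,\dots,T\}$ as $\Theta_{\rm sh}\tilde\theta_t$, with $\Theta_{\rm sh}\in\mathbb R^{d\times k}$. With the variational parameters fixed, its objective is

$$\min_{\Theta_{\rm sh},\,\tilde\theta_1,\dots,\tilde\theta_T}\ \sum_{t=1}^T\ell_t(\Theta_{\rm sh}\tilde\theta_t), \tag{2}$$

where $\ell_t$ is, up to a constant, the average negative log-likelihood of the sampled trajectories.

**Assumption 1.** *Each $\ell_t$ is twice continuously differentiable, $\gamma I\preceq\nabla^2\ell_t\preceq\Gamma I$, and $\nabla^2\ell_t$ is $\delta$-Lipschitz, where $\gamma,\delta>0$.*

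This is the task-wise form of the assumption that [1] places on node costs. A node's Hessian in $\Theta_{\rm sh}$ is $\sum_t\tilde\theta_t\tilde\theta_t^\top\otimes\nabla^2\ell_t$. It inherits all three constants when the node's coefficients satisfy $\sum_t\tilde\theta_t\tilde\theta_t^\top=I$.

Every such loss occurs in an M-step. Take a one-step task with the log-concave policy $\pi_\theta(a)\propto\exp(-\ell_t(\theta-a))$ and the sampled action $a=0$. From now on we normalise $\gamma=1$, $\Gamma=\kappa$ and $\min\ell_t=0$, and write $w_t$ for the minimiser of $\ell_t$.

**Set disjointness** supplies the hardness. In its number-on-the-forehead version, there are sets $X_1,\dots,X_n\subseteq[M]$, and player $i$ sees all of them except $X_i$. The players write on a common blackboard and must decide whether $\bigcap_iX_i$ is empty. Sherstov [13] proved that any randomised protocol with error at most $1/3$ uses

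$$\Omega\big(\sqrt M/(n2^n)\big)\ \text{bits}. \tag{3}$$

## 3 Multitask Reinforcement Learning as a Communication Problem

After optimising the coefficients, Equation 2 depends only on the column space $U$ of $\Theta_{\rm sh}$. Define

$$\phi_t(U)=\min_{\theta\in U}\ell_t(\theta),\qquad \Phi(U)=\sum_t\phi_t(U),\qquad G(U)=\Phi(\{0\})-\Phi(U).$$

The *excess loss* $\Phi$ is the price of sharing, relative to fitting each task separately. The *gain* $G$ is the improvement over zero parameters. Let $\Phi_k^\star$ and $G_k^\star$ be their optimal values over $k$-dimensional subspaces. We write $P_U$ for the orthogonal projection onto $U$, and $Q_U=I-P_U$.

An *assignment* is a public, finite list of task groups. The tasks of group $a$, of which there may be any number, are stored at every node in a nonempty set $N_a\subseteq[n]$. The *coverage* of the assignment is

$$\nu=\max_x\min_a\sum_{i\in N_a}x_i=\min_y\max_i\sum_{a:\,i\in N_a}y_a. \tag{4}$$

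Here $x$ and $y$ range over probability vectors on nodes and groups, and the equality is the minimax theorem. Thus $1/\nu$ is the fractional number of nodes needed to cover all groups. The partition used in [1] has $\nu=1/n$.

A *protocol* has public randomness, unlimited local computation and a common blackboard. Its cost is the worst-case number of bits written. This includes every finite-precision algorithm on every communication graph. At the end, node 1 outputs a subspace $U$.

Fix a tolerance $\xi\in(0,1]$ and a public bound $B\ge1$ on the norms $\|w_t\|$. We consider two guarantees, each required with probability at least $2/3$ on every input:

- **Loss ratio $\rho$:** $\dim U\le k$ and $\Phi(U)\le\rho\,\Phi_k^\star+\xi$.
- **Gain fraction $g$ at width $\alpha k$:** $\dim U\le\alpha k$ and $G(U)\ge g\,G_k^\star-\xi$.

The word length is $b=\log_2(2\kappa ndTB/\xi)$.

## 4 Limits of Scalable Multitask Reinforcement Learning

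### 4.1 Coverage-Based Subspace Selection

Replacing every loss by an isotropic quadratic turns Equation 2 into principal component analysis, at the cost of a factor $\kappa$. This is folklore. A node can improve on it by keeping its own losses exact and replacing only those it cannot see. The replaced losses are summarised by one $d\times d$ matrix. Each node proposes a subspace in this way, and the best proposal is kept (Appendix A).

**Theorem 1.** *Under Assumption 1, for every assignment, deterministic protocols with unlimited local computation attain the loss ratio $\rho^\star$ and, respectively, the gain fraction $g^\star$ at width $k$. Each uses $O(nd^2b)$ bits.*

With exponentially many bits, the nodes can instead describe their losses to each other.

**Theorem 2.** *Under Assumption 1, for fixed $\kappa$ and $\eta>0$, the loss ratio $1+\eta$ is attainable with $n\,2^{O(d)}\operatorname{poly}(b)$ bits and unlimited local computation.*

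### 4.2 Lower Bound Methodology

We fix exponentially many candidate subspaces and let each group of tasks favour a private subset of them. Finding a candidate favoured by all groups is a disjointness problem. This use of disjointness follows Nisan's bounds for packing and covering [14]. Encoding a subset of exponentially many directions in one convex loss is also a known device, used for example in [15].

Two effects could defeat such a construction. Convexity lets each task mix its favoured directions in its own way. Moreover, a protocol may return a subspace tilted towards many candidates at once. We control both by building tasks whose average loss on *any* subspace is bounded below using only the diagonal of its projection. The diagonal is a budget that nearly disjoint candidates cannot share.

**Theorem 3.** *Fix an assignment with $\nu<1$, and constants $\kappa>1$, $\delta>0$, $\alpha\ge1$ and $\eta\in(0,1]$. For all large $k$, each guarantee below requires $2^{\Omega(k)}$ bits, even with $\xi=1$, on a family of instances satisfying Assumption 1 with $d,T=O(k)$ and $B=O(\sqrt k)$.*

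**Excess Loss:** *the loss ratio $\rho^\star-\eta$, where $\rho^\star-\eta\ge1$.*

**Gain:** *the gain fraction $\alpha g^\star+\eta$ at width $\alpha k$, where $\alpha g^\star+\eta\le1$.*

*The implied constants depend only on the fixed quantities.*

Taking $\alpha=1$ shows that both values in Equation 1 are exact. On the excess-loss family, Theorem 2 shows that the cost is $2^{\Theta(k)}$ whenever $\rho^\star-\eta>1$. All proofs are in Appendix B.

## 5 Consequences & Results

**Partitioned Tasks:** In the setting of [1], the thresholds are

$$\rho^\star=\kappa-\frac{\kappa-1}{n},\qquad g^\star=\frac{n+\kappa-1}{n\kappa}.$$

Two nodes can reach the ratio $(\kappa+1)/2$, and no smaller constant with subexponential communication. The hard instances spread the tasks evenly. Hence any M-step solver with polynomial-length messages needs $2^{\Omega(k)}$ rounds to beat $\rho^\star$ by a constant, whatever its initialisation, restarts or inner convergence rate. Conversely, exact alternating minimisation never increases the objective, so it keeps the guarantee of Theorem 1 when started from that protocol's output.

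**Replication:** Suppose each group is stored at $q$ nodes, and all nodes store equally many groups. Uniform $x$ and $y$ in Equation 4 give $\nu=q/n$. Each additional copy therefore lowers the threshold by exactly $(\kappa-1)/n$.

**Effect of Graph Topology:** Let the tasks be partitioned over a graph $\mathcal G$. Allow $r$ initial rounds of free messages between neighbours, of unlimited length and precision, and count bits only afterwards. This is equivalent to giving each node all tasks within distance $r$. Equation 1 therefore applies, with $1/\nu$ equal to the fractional distance-$r$ domination number of $\mathcal G$. On a cycle, $\nu=\min\{1,(2r+1)/n\}$. For $\kappa>1$, the threshold reaches one exactly when $r$ reaches the radius of $\mathcal G$.

**Wider Shared Matrices:** For integer $\alpha$, repeating the protocol of Theorem 1 attains, at width $\alpha k$, the gain fraction

$$1-(1-g^\star)^\alpha\ \ge\ (1-1/e)\min\{1,\alpha g^\star\}. \tag{5}$$

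Theorem 3 rules out constant fractions in $(\alpha g^\star,1]$. With subexponential communication, the width needed to recover any fixed fraction in $(0,1)$ of $G_k^\star$, among widths at least $k$, is therefore $\Theta(k\min\{\kappa,1/\nu\})$.

## 6 Conclusions & Future Work

For smooth, strongly convex task losses and unlimited local computation, the condition number and the coverage determine how well a network can solve the M-step with subexponential communication.

Three limitations remain. Our matching protocol solves a non-convex problem at each node, and we claim no bound on its running time. Our hard losses have exponentially long descriptions, as any exponential communication bound requires, so the lower bound does not cover quadratic losses. Finally, at widths above $k$ we determine the gain only within a constant factor.

## A Algorithmic Details

Let $\mathcal T_i$ be the set of tasks stored at node $i$. The lowest-numbered node storing a task is its *owner*.

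**Algorithm 1: Coverage-Based Subspace Selection**

**Step 1:** Each node posts the sum of $w_tw_t^\top$ over the tasks it owns. Let $A$ be the total.

**Step 2:** Node $i$ sets $A_i=A-\sum_{t\in\mathcal T_i}w_tw_t^\top$ and minimises, over $k$-dimensional subspaces,

$$\Phi_i(U)=\sum_{t\in\mathcal T_i}\phi_t(U)+\frac\kappa2\operatorname{tr}(Q_UA_i).$$

**Step 3:** Each node posts its optimal value. A node with the best value posts its subspace, which is the output.

**Gain variant:** Replace $w_t$ by $\nabla\ell_t(0)$ in $A$ and $A_i$, and maximise

$$G_i(U)=\sum_{t\in\mathcal T_i}\big(\ell_t(0)-\phi_t(U)\big)+\frac1{2\kappa}\operatorname{tr}(P_UA_i).$$

On a connected graph, the sums and comparisons can be passed along a breadth-first tree in $O(\operatorname{diam}\mathcal G)$ rounds.

## B Theoretical Guarantees

Matrix norms are operator norms unless marked otherwise. By the usual volume bound, any set of $d\times d$ orthogonal projections contains an $\omega$-net of size at most $(1+2/\omega)^{d^2}$.

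### B.1 Analysis of the Protocols

**Lemma 1.** *For all subspaces $U,U'$, we have $|\phi_t(U)-\phi_t(U')|\le6\kappa^2B^2\|P_U-P_{U'}\|$.*

**Proof.** The minimiser $\theta$ of $\ell_t$ on $U$ satisfies $\frac12\|\theta-w_t\|^2\le\ell_t(0)\le\kappa B^2/2$. Hence both $\theta$ and $P_{U'}\theta$ lie in the ball of radius $2\sqrt\kappa B$ about the origin. On that ball $\|\nabla\ell_t\|\le3\kappa^{3/2}B$. Also $\|\theta-P_{U'}\theta\|\le2\sqrt\kappa B\|P_U-P_{U'}\|$. This bounds $\phi_t(U')-\phi_t(U)$, and symmetry finishes the proof. ∎

**Proof of Theorem 1.** First suppose that all messages are exact. From $\frac12\|\theta-w_t\|^2\le\ell_t(\theta)\le\frac\kappa2\|\theta-w_t\|^2$ we obtain

$$\phi_t(U)\le\tfrac\kappa2\|Q_Uw_t\|^2\le\kappa\,\phi_t(U). \tag{6}$$

Thus $\Phi\le\Phi_i$ for every $i$. Let $U^\star$ be optimal, let $x$ attain the maximum in Equation 4, and put $\nu_t=\sum_{i:\,t\in\mathcal T_i}x_i\ge\nu$. The output $\hat U$ satisfies

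$$\Phi(\hat U)\le\sum_ix_i\Phi_i(U^\star)\le\sum_t\big(\nu_t+(1-\nu_t)\kappa\big)\phi_t(U^\star)\le\rho^\star\Phi_k^\star.$$

For the gain, put $\Delta_t(U)=\ell_t(0)-\phi_t(U)$. Minimising the two quadratic bounds on $\ell_t$ at the origin, as in greedy analyses such as [10], gives

$$\tfrac1\kappa\Delta_t(U)\le\tfrac1{2\kappa}\|P_U\nabla\ell_t(0)\|^2\le\Delta_t(U).$$

Thus $G\ge G_i$, and

$$G(\hat U)\ge\sum_ix_iG_i(U^\star)\ge\sum_t\Big(\nu_t+\frac{1-\nu_t}\kappa\Big)\Delta_t(U^\star)\ge g^\star G_k^\star.$$

Now round all posted numbers to multiples of $\omega$, and the posted subspace to a public $\omega$-net. Each $\Phi_i$ or $G_i$ changes uniformly by at most $\kappa nd^2\omega$, and Lemma 1 controls the rounding of the subspace. A choice $\omega=2^{-O(b)}$ makes the total error at most $\xi$. All posted numbers have magnitude $2^{O(b)}$, which gives the bit count. ∎

**Proof of Equation 5.** Given the current subspace $V$, run the gain variant on $V^\perp$ with the losses $\theta\mapsto\min_{v\in V}\ell_t(\theta+v)$, and add its output to $V$. If $\dim V^\perp\le k$, take all of $V^\perp$.

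The new Hessians are Schur complements, so their spectra lie in $[1,\kappa]$. The new minimisers $Q_Vw_t$ have norm at most $B$. These are the only properties used above. The new optimum is at most $\Phi_k^\star$, because $V+Q_VU^\star\supseteq U^\star$. With tolerance $\xi/\alpha$, each run therefore takes the gap $\Phi(V)-\Phi_k^\star$ to at most $1-g^\star$ times its value, plus $\xi/\alpha$. Start from $V=\{0\}$ and iterate $\alpha$ times. ∎

**Proof of Theorem 2.** We use sensitivity sampling [16]. Let $\epsilon>0$ be small, and fix a public $\omega$-net $\mathcal N$ of $k$-dimensional subspaces.

Consider the tasks owned by one node, discarding those with $w_t=0$, for which $\phi_t\equiv0$. Put $W=\sum_tw_tw_t^\top$ and $\lambda_t=w_t^\top W^\dagger w_t$. Then $w_tw_t^\top\preceq\lambda_tW$ and $\sum_t\lambda_t\le d$. Equation 6 gives

$$\phi_t(U)\le\kappa\lambda_t\sum_{t'}\phi_{t'}(U).$$

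Choose probabilities $\pi_t\ge\max\{\lambda_t/(2d),1/(2T)\}$. For $t\sim\pi$, the variable $\phi_t(U)/\pi_t$ lies between zero and $2\kappa d$ times its mean. Hoeffding's inequality and a union bound give a list of $O(\kappa^2d^2\epsilon^{-2}\log(2|\mathcal N|))$ tasks whose average approximates that mean within a factor $1\pm\epsilon$, for all $U\in\mathcal N$. The node finds such a list locally.

For each listed task, it posts $1/\pi_t$ within a factor $1\pm\epsilon$ and a point $\tilde w$ within $\omega$ of $w_t$. It also posts, to accuracy $\omega$, the values of $h=\sqrt{2\ell_t}$ at $\tilde w$ and at the points $\tilde w+\omega(1+\epsilon)^je$. Here $e$ runs over an $\epsilon$-net of the unit sphere, and $0\le j\le O(\epsilon^{-1}\log(\kappa B/\omega))$.

Every $\theta$ with $\|\theta\|\le2\sqrt\kappa B$ lies within $\omega+2\epsilon\|\theta-\tilde w\|$ of a tabulated point. The function $h$ is $\sqrt\kappa$-Lipschitz, since $\|\nabla\ell_t\|^2\le2\kappa\ell_t$. It also satisfies $h(\theta)\ge\|\theta-w_t\|$. So the table determines $h(\theta)$ within $2\sqrt\kappa\,\epsilon h(\theta)+4\sqrt\kappa\,\omega$.

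This ball contains the minimiser on every subspace. Hence node 1 knows $\Phi$ on $\mathcal N$ up to a factor $1\pm O(\sqrt\kappa\epsilon)$ and an additive error $\operatorname{poly}(\kappa,n,T,B)\,\omega$. It outputs the best point of $\mathcal N$. A small constant $\epsilon$, a choice $\omega=2^{-O(b)}$ and Lemma 1 give the guarantee. The sphere net has $2^{O(d)}$ points, which gives the cost. ∎

### B.2 Analysis of the Lower Bound

We treat both parts of Theorem 3 together, taking $\alpha=1$ in the loss case. Set

$$\tau=\frac{\eta}{20\kappa},\qquad p_0=\frac{\tau^3}{9\alpha^2},\qquad \epsilon=\frac{\tau p_0}{8\kappa^3},\qquad \beta=1-\frac1\kappa .$$

The construction uses sets $S_1,\dots,S_M\subseteq[d]$ of size $s$ and density $p=s/d$, together with vectors $v_j$:

| Case | $s$ | $d$ | $v_j$ |
|---|---|---|---|
| Loss | $\lfloor p_0k\rfloor$ | $k+s$ | $-\mathbf 1_{S_j}$ |
| Gain | $k$ | $\lceil k/p_0\rceil$ | $\kappa(\mathbf 1_{S_j}-p\mathbf 1)$ |

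Put $v_0=0$. For large $k$ we have $p_0/4\le p\le p_0$, and so

$$2\kappa^3\epsilon d\le\tau s. \tag{7}$$

We take $M=\lfloor e^{ck}\rfloor$, where the constant $c>0$ is small enough for Lemmas 2 and 3.

#### B.2.1 Nearly Disjoint Candidates

For $u\in[0,1]^d$, write $u(S)=\sum_{l\in S}u_l$. Call an index $j$ *heavy* if $u(S_j)>\tau s$.

**Lemma 2.** *The sets $S_j$ can be chosen so that every $u\in[0,1]^d$ with $u([d])\le\alpha s$ satisfies*

$$\sum_{j\ \mathrm{heavy}}u(S_j)\le(\alpha+\tau)s.$$

**Proof.** Draw the sets independently and uniformly. By Hoeffding's inequality for sampling without replacement, two of them share more than $2ps$ elements with probability at most $e^{-2p^2s}$. For $M\le e^{p^2s}$, some outcome has no such pair.

Let $h_0=\lceil2\alpha/\tau\rceil\le3\alpha/\tau$. For any $h\le h_0$ distinct indices, Bonferroni's inequality gives

$$\sum_ju(S_j)\le\alpha s+\binom h2\,2ps\le(\alpha+\tau)s.$$

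With $h_0$ heavy indices, the left side would exceed $2\alpha s$, a contradiction. So there are fewer than $h_0$ heavy indices, and the inequality applies to all of them together. ∎

#### B.2.2 Tasks That Test Every Subspace

For $0\le j\le M$, let $D_j=\kappa^{-1}\operatorname{diag}(\mathbf 1+\beta v_j)$. In both cases $\|D_j\|\le1$.

**Lemma 3.** *There are $z_1,\dots,z_m\in\{\pm1\}^d$, with $m=O(d)$, such that for every orthogonal projection $Q$, all but at most $\epsilon m$ indices $t$ satisfy*

$$|z_t^\top D_iQD_jz_t-\operatorname{tr}(D_iQD_j)|\le\epsilon d\quad\text{for all }0\le i,j\le M. \tag{8}$$

**Proof.** For a uniform sign vector $z$ and any matrix $Y$, the Hanson–Wright inequality [17] states that

$$\Pr\big[|z^\top Yz-\operatorname{tr}Y|>\lambda\big]\le2\exp\!\big(-c_0\min\{\lambda^2/\|Y\|_F^2,\ \lambda/\|Y\|\}\big),$$

with an absolute constant $c_0>0$.

Fix $Q$, and apply this with $Y=D_iQD_j$ and $\lambda=\epsilon d/2$. Here $\|Y\|\le1$ and $\|Y\|_F^2\le d$. Take a union bound over the $(M+1)^2$ pairs. If $c$ is small and $d$ is large, some deviation exceeds $\epsilon d/2$ with probability at most $e^{-c_1d}$, where $c_1=c_0\epsilon^2/8$.

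Among $m$ independent sign vectors, more than $\epsilon m$ fail with probability at most $2^me^{-c_1\epsilon dm}\le e^{-c_1\epsilon dm/2}$. For $m=Cd$ with a large constant $C$, we can take a union bound over an $\epsilon/4$-net of projections, of size at most $(1+8/\epsilon)^{d^2}$. Moving $Q$ to the net changes each of the two terms in Equation 8 by at most $\epsilon d/4$. ∎

#### B.2.3 Reduction to the Diagonal

Let $\circ$ denote the entrywise product. For $J\subseteq[M]$, let $C_J$ be the convex hull of $v_0$ and $\{v_j:j\in J\}$. For a sign vector $z$, define

$$f_{J,z}(\theta)=\frac12\|\theta-z\|^2+\frac{\kappa-1}2\min_{v\in C_J}\|\theta-z-v\circ z\|^2.$$

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. So $f_{J,z}$ is 1-strongly convex and $\kappa$-smooth, with minimum $0$ at $z$. Put

$$F_J(U)=\frac2m\sum_{t=1}^m\min_{\theta\in U}f_{J,z_t}(\theta).$$

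**Lemma 4.** *For every $J$ and every subspace $U$, with $Q=Q_U$,*

$$F_J(U)\ge E_J-\tau s,\qquad E_J=\min_{v\in C_J}\sum_{l=1}^d\big[\kappa Q_{ll}(1+\beta v_l)^2+\beta v_l^2\big].$$

*Here $v_l$ denotes the $l$-th coordinate of $v$.*

**Proof.** Completing the square gives

$$\|\theta-z\|^2+(\kappa-1)\|\theta-z-v\circ z\|^2=\kappa\|\theta-(\mathbf 1+\beta v)\circ z\|^2+\beta\|v\|^2.$$

For $\theta\in U$, the first norm on the right is at least $\|Q((\mathbf 1+\beta v)\circ z)\|$.

Write $v$ as a convex combination with coefficients $\lambda_j$, $j\in J\cup\{0\}$. Then $\operatorname{diag}(\mathbf 1+\beta v)=\kappa\sum_j\lambda_jD_j$. If $z_t$ satisfies Equation 8, then simultaneously for all $v\in C_J$,

$$\|Q((\mathbf 1+\beta v)\circ z_t)\|^2=\kappa^2\sum_{i,j}\lambda_i\lambda_j\,z_t^\top D_iQD_jz_t\ge\sum_lQ_{ll}(1+\beta v_l)^2-\kappa^2\epsilon d.$$

For these indices, $2f_{J,z_t}\ge E_J-\kappa^3\epsilon d$ on $U$. For the others, $2f_{J,z_t}\ge0\ge E_J-\kappa d$, as the choice $v=0$ shows. Average over $t$ and apply Equation 7. ∎

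#### B.2.4 The Gap

Let $y$ be a rational minimiser in Equation 4. Give each group $a$ a set $J_a\subseteq[M]$, and put $F=\sum_ay_aF_{J_a}$.

In the gain case, every $v\in C_J$ has coordinate sum zero, so $\|z+v\circ z\|^2=d+\|v\|^2$. Hence $F(\{0\})=\kappa d$ in that case.

**Lemma 5.** *Suppose some index $j$ lies in every $J_a$. Then some $k$-dimensional $U$ satisfies*

$$F(U)\le s\ \ \text{(loss case)},\qquad \kappa d-F(U)\ge\kappa^2s\big(1-(\kappa-1)\tau\big)\ \ \text{(gain case)}.$$

**Proof.** In the loss case, let $U$ consist of the vectors vanishing on $S_j$. The point $\theta=z+v_j\circ z$ lies in $U$, and $2f_{J_a,z}(\theta)=s$.

In the gain case, let $U$ consist of the vectors supported on $S_j$. Take $\theta=\kappa\mathbf 1_{S_j}\circ z$, so that $\theta-z-v_j\circ z=-(1-\kappa p)z$. Then

$$2f_{J_a,z}(\theta)\le d\big[p(\kappa-1)^2+1-p+(\kappa-1)(1-\kappa p)^2\big]=\kappa d-\kappa^2s\big(1-(\kappa-1)p\big).$$

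Finally, $p\le\tau$. ∎

**Lemma 6.** *Suppose that*

$$\sum_{a:\,j\in J_a}y_a\le\nu\quad\text{for every }j\in[M]. \tag{9}$$

*Then every $U$ with $\dim U\le\alpha k$ satisfies*

$$F(U)\ge(\rho^\star-4\kappa\tau)s\ \ \text{(loss case)},\qquad \kappa d-F(U)\le\kappa^2s(\alpha g^\star+4\tau)\ \ \text{(gain case)}.$$

**Proof.** In the loss case, enlarge $U$ to dimension $k$, which cannot increase $F$, and let $u$ be the diagonal of $Q_U$. Then $u([d])=s$. In the gain case, let $u$ be the diagonal of $P_U$, so that $u([d])\le\alpha s$.

Let $H_a$ be the union of the $S_j$ over heavy $j\in J_a$. Lemma 2 and Equation 9 give

$$\sum_ay_a\,u(H_a)\le\sum_{j\ \mathrm{heavy}}u(S_j)\sum_{a:\,j\in J_a}y_a\le(\nu\alpha+\tau)s. \tag{10}$$

Fix $a$ and $v\in C_{J_a}$, with convex coefficients $\lambda_j$. Put $\chi=\sum_{j\in J_a}\lambda_j\mathbf 1_{S_j}$. Only indices that are not heavy contribute to $\chi$ outside $H_a$, so

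$$\sum_{l\notin H_a}u_l\chi_l\le\tau s. \tag{11}$$

*Loss case.* Here $Q_{ll}=u_l$ and $v=-\chi$. Since $u_l\le1$, the $l$-th term in $E_{J_a}$ is at least

$$u_l\big[\kappa(1+\beta v_l)^2+\beta v_l^2\big]=u_l\big[1+(\kappa-1)(1-\chi_l)^2\big].$$

Bound this below by $u_l$ on $H_a$, and by $\kappa u_l-2(\kappa-1)u_l\chi_l$ elsewhere. Equation 11 yields

$$E_{J_a}\ge\kappa s-(\kappa-1)\big(u(H_a)+2\tau s\big).$$

By Equation 10, $\sum_ay_aE_{J_a}\ge(\rho^\star-3\kappa\tau)s$. Lemma 4 completes this case.

*Gain case.* Here $Q_{ll}=1-u_l$, $\sum_lv_l=0$ and $v_l\le\kappa\chi_l$. Using $(1+\beta v_l)^2\ge1+2\beta v_l$, the sum in $E_{J_a}$ is at least

$$\kappa(d-\alpha s)+\beta\sum_l\big(v_l^2-2\kappa u_lv_l\big).$$

On $H_a$, each summand is at least $-\kappa^2u_l^2\ge-\kappa^2u_l$. Elsewhere, it is at least $-2\kappa^2u_l\chi_l$. Equation 11 yields

$$\kappa d-E_{J_a}\le\kappa\alpha s+\kappa(\kappa-1)\big(u(H_a)+2\tau s\big).$$

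By Equation 10 and $\kappa g^\star=1+(\kappa-1)\nu$, the $y$-average of the right side is at most $\kappa^2s(\alpha g^\star+3\tau)$. Lemma 4 completes the proof. ∎

#### B.2.5 Proof of the Main Theorem

We first make the Hessians Lipschitz. For $f=f_{J,z}$, let

$$\tilde f(\theta)=\mathbb E\,f(\theta+\sqrt\epsilon\,\zeta),\qquad \zeta\sim\mathcal N(0,I).$$

Incidentally, $\tilde f$ is the negative expected return of a Gaussian policy in a one-step task with reward $-f$.

Convexity and smoothness give $f\le\tilde f\le f+\kappa\epsilon d/2$. The Hessian of $\tilde f$ is a Gaussian average of the almost-everywhere Hessian of $f$, so its spectrum lies in $[1,\kappa]$. The Gaussians centred at $\theta$ and $\theta'$ have total variation distance at most $\|\theta-\theta'\|/\sqrt\epsilon$. Hence $\nabla^2\tilde f$ is $\kappa/\sqrt\epsilon$-Lipschitz.

With $\Lambda=\max\{1,\kappa/(\delta\sqrt\epsilon)\}$, the loss

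$$\ell_{J,z}(\theta)=\Lambda^2\big(\tilde f(\theta/\Lambda)-\min\tilde f\big)$$

satisfies Assumption 1. The minimiser of $\tilde f$ lies within $\sqrt{\kappa\epsilon d}$ of $z$, so $B=O(\sqrt k)$.

Let $L$ be a common denominator of the $y_a$. Group $a$ receives $Ly_a$ copies of each of $\ell_{J_a,z_1},\dots,\ell_{J_a,z_m}$. Thus $T=Lm=O(k)$. Since $|\tilde f-\min\tilde f-f|\le\kappa\epsilon d/2$, Equation 7 gives

$$\Big|\frac{2\Phi(U)}{\Lambda^2T}-F(U)\Big|\le\frac{\tau s}2\quad\text{for every }U. \tag{12}$$

Given a disjointness instance $X_1,\dots,X_n\subseteq[M]$, set

$$J_a=\bigcap_{i\notin N_a}X_i,$$

where an empty family has intersection $[M]$. If $i\in N_a$, then $J_a$ does not depend on $X_i$. So player $i$ can construct every loss stored at node $i$, and the players can simulate the protocol.

If the $X_i$ have a common element, Lemma 5 applies. Otherwise, each $j$ is missing from some $X_i$. For that $i$, the relation $j\in J_a$ forces $i\in N_a$. Equation 4 then gives Equation 9, so Lemma 6 applies.

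Let $U$ be the output of a successful run. Put $V=2\Phi(U)/(\Lambda^2Ts)$ in the loss case, and $V=2G(U)/(\Lambda^2T\kappa^2s)$ in the gain case. The assumed guarantee, Lemmas 5 and 6, and Equation 12 give the following bounds as $k\to\infty$:

| Case | Common element | No common element |
|---|---|---|
| Loss | $V\le\rho^\star-\eta+\kappa\tau+o(1)$ | $V\ge\rho^\star-5\kappa\tau$ |
| Gain | $V\ge\alpha g^\star+\eta-\kappa\tau-o(1)$ | $V\le\alpha g^\star+5\tau$ |

Since $\kappa\tau=\eta/20$, the two ranges in each row are at least $\eta/2$ apart for large $k$.

Player 1 now posts a net point close enough to $U$ to change $\Phi$ by at most $1$. By Lemma 1, this takes $O(k^2\log k)$ bits. Each player then posts the sums of $\ell_t(0)$ and of $\phi_t$ at that point over the tasks it owns, rounded to integers. These messages determine $V$ up to $o(1)$, and so decide disjointness with error at most $1/3$.

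By Equation 3, the simulated protocol uses at least

$$\Omega\big(\sqrt M/(n2^n)\big)-O(k^2\log k)=2^{\Omega(k)}$$

bits. This proves Theorem 3. ∎
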